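\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\bb}{\mathbf{b}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Lim}{\operatorname{Lim}}
\newcommand{\E}{\mathbb{E}}

\title{The Price of Near-Truthfulness in\\ Collusion-resistant Transaction Fee Mechanisms}
\author{Claude}
\date{Autonomous unpublished manuscript}

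\begin{document}
\maketitle

\begin{abstract}
A transaction fee mechanism should be incentive compatible for its users (DSIC) and for the miner (MMIC), and should resist off-chain agreements between them (OCA-proof). These requirements conflict when blocks are finite, and under congestion Bitcoin and Ethereum give up the first. We ask how much of it can be kept. Call a mechanism $(1-\eps)$-DSIC if truthful bidding always earns at least a $1-\eps$ fraction of the utility of a best response.

We use the model of Gafni and Yaish with $k$ slots per block: mechanisms are anonymous, values are unbounded, the mechanism reads every uncensored bid, and no party can foresee its coins. For every $k$ and every $\eps\in(0,1)$, we construct a prior-free lottery that is exactly MMIC, exactly OCA-proof and $(1-\eps)$-DSIC. We prove that every such mechanism has worst-case efficiency at most $Q\ln(e/Q)$, where $Q=\min\{\eps,ke^{1-1/\eps}\}$. The lottery attains this bound up to a factor that tends to $1$ as $k\to\infty$ or $\eps\to0$. In the limit of large blocks, the optimal efficiency is therefore exactly $\eps\ln(e/\eps)$.

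Only the trivial mechanism remains if $\eps=0$, if the mechanism is deterministic, or if it must resist side contracts with two users. Finally, for $\eps=3/8$ and large blocks, the lottery secures more than $0.725$ of the optimal welfare in every Bayes--Nash equilibrium, even with correlated values. The first-price auction guarantees only $1-1/e\approx0.632$.
\end{abstract}

\section{Introduction}

A blockchain sells the limited space in each block through a \emph{transaction fee mechanism} (TFM). The miner who runs this auction can censor bids, submit bids of its own, and make private deals with users. Roughgarden \cite{Rou21} accordingly asked for a TFM with three properties. Truthful bidding should be dominant for users (DSIC). Honest behavior should be optimal for the miner (MMIC). No off-chain agreement should raise the joint utility of the miner and the users (OCA-proofness).

Gafni and Yaish \cite{GY24} and Chung, Roughgarden and Shi \cite{CRS24} proved impossibility results for this combination. Gafni and Yaish also described what is left if one gives up DSIC: for a single item, every deterministic MMIC and OCA-proof mechanism is a generalized first-price auction with a burned reserve. This is essentially the design that Bitcoin and Ethereum use under congestion. It gives up truthfulness completely, since a user who bids its value in a first-price auction earns nothing.

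These results do not tell a designer whether so large a sacrifice is needed. \emph{If we insist on MMIC and OCA-proofness, how close to truthful can a TFM be, and at what cost in welfare?}

We call a mechanism $(1-\eps)$-DSIC if, whatever the other bids are, truthful bidding earns at least a $1-\eps$ fraction of the best attainable utility. The guarantee is relative, so it protects users at every scale of values and every level of congestion. We work in the model of \cite{GY24}, extended to blocks of $k$ equal-sized transactions. In this model mechanisms are anonymous, values are unbounded, and the mechanism reads all uncensored bids and then tosses its own coins. Efficiency is the worst-case ratio between the joint utility under truthful bidding, net of burned fees, and the optimal welfare. For $\eps\in(0,1)$, let
\begin{equation}\label{eq:F}
F(k,\eps)=Q\ln\frac eQ,\qquad\text{where } Q=\min\bigl\{\eps,\;k\,e^{1-1/\eps}\bigr\}.
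\end{equation}
Our results are the following.

\begin{itemize}
\item For every $k$ and every $\eps\in(0,1)$, we give a non-trivial mechanism, the \emph{logarithmic lottery}, that is MMIC, OCA-proof and $(1-\eps)$-DSIC (Theorem~\ref{thm:good}). It burns nothing. It needs no prior, no bound on the values and no bound on the number of users.

\item No MMIC, OCA-proof and $(1-\eps)$-DSIC mechanism has efficiency above $F(k,\eps)$ (Theorem~\ref{thm:upper}). The lottery comes within a constant factor of $F$ for all parameters, and within a factor $1-o(1)$ as $k\to\infty$ or $\eps\to0$ (Theorem~\ref{thm:lower}). In the limit of large blocks, the optimal efficiency is exactly
\[
\eps\ln(e/\eps).
\]
Thus one can guarantee users half of their best-response utility at efficiency $0.846$, or $80\%$ of it at efficiency $0.52$.

\item At $\eps=0$, our bound shows that only the trivial mechanism is DSIC, MMIC and OCA-proof (Corollary~\ref{cor:zero}). For randomized mechanisms in this model, \cite{GY24} bounded the efficiency by $0.842$.

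\item For every $\eps<1$, only the trivial mechanism remains if we also require determinism (Theorem~\ref{thm:support}). The same holds if we replace OCA-proofness by side-contract-proofness against two users (Theorem~\ref{thm:scp}). The distinction between the two collusion notions, drawn in \cite{GY24}, therefore decides whether any fraction of truthfulness is attainable.

\item The lottery also has welfare guarantees when users bid strategically (Corollary~\ref{cor:poa}). Take $\eps=3/8$ and arbitrarily correlated private values. Every Bayes--Nash equilibrium and every no-regret outcome obtains at least $0.65$ of the optimal welfare for $k\ge100$, and more than $0.725$ for large $k$. The first-price auction can fall to $1-1/e\approx0.632$ for every $k$.
\end{itemize}

\subsection{Technical Overview}

We begin with the upper bound, whose proof suggests the mechanism. OCA-proofness forces the burn to become negligible when all bids are scaled up. Passing to a limit, we may assume that the mechanism is scale-invariant and burns nothing (Lemma~\ref{lem:limit}).

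A lone user then wins with some fixed probability and pays a fixed fraction $P$ of its bid in expectation. It could get the same probability almost for free by bidding close to zero, so $P\le\eps$. The miner can surround a lone user with any fake bids it likes. Hence no user, in any profile, pays more than a $P$ fraction of its bid (Lemma~\ref{lem:cap}).

Next we consider a crowd of users of value $1$. Even approximate truthfulness forces a large crowd to hand its entire value to the miner (Lemma~\ref{lem:crowd}). Add a few users of value $z>1$. The miner can censor them, so they must compensate it for all the probability that the crowd loses. OCA-proofness fixes the rate of that loss: at the margin, each unit of probability that they gain costs the crowd $z$ units. Their payments are capped at $Pz$ each, so their winning probability can grow only logarithmically in $z$ (Lemma~\ref{lem:ramp}). The function $F$ results from optimizing over $z$.

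The mechanism makes these constraints tight. In an idealized version, a bid $b$ above a clearing price $\tau$ pays $Pb$ in expectation and wins with probability $P(1+\ln(b/\tau))$. The price is set so that payments total $k\tau$. Fake bids only raise $\tau$, which cannot raise a payment. A user who takes $\tau$ as given faces Myerson's payment rule. The allocation maximizes reported welfare over a fixed convex set, which gives OCA-proofness.

This version has two defects. High bids receive probability greater than $1$, and a user at the margin can profit by moving the price. We repair the first with a bounded tail, along which demand stays elastic, and the second with a short initial ramp. Elasticity limits each user's influence on the price (Lemma~\ref{lem:impact}). The ramp ensures that this influence is small even relative to the utility of a user who barely qualifies.

\subsection{Related Work}

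\subsubsection*{Transaction Fee Mechanisms}
Chung and Shi \cite{CS23} introduced side-contract-proofness (SCP) and showed that it is incompatible with DSIC in finite blocks. The closest work to ours is \cite{GY24}, which rules out deterministic and scale-invariant DSIC, MMIC and OCA-proof single-item mechanisms. Our proofs build on two of its ideas: shrinking all bids to avoid the burn, and comparing a profile with the single-user profile through fake bids. The impossibility of \cite{CRS24} covers randomized mechanisms in which a block lists boundedly many bids and the miner controls the coins of the inclusion rule. Gafni \cite{Gaf25} lists the case of unforeseeable coins as open. It is the endpoint $\eps=0$ of our trade-off.

\subsubsection*{Relaxing the Desiderata}
Shi, Chung and Wu \cite{SCW23} allow an additive slack $\eps$ in user incentives, miner incentives and SCP. Without cryptography, they show that welfare is then $\widetilde O(k^3\eps)$ however large the values are. With multi-party computation and a known bound on values, they obtain welfare that scales with that bound. The monopolistic auction of Lavi, Sattath and Zohar \cite{LSZ19} is MMIC and approaches truthfulness for many i.i.d.\ users \cite{Yao18}, but it is not OCA-proof. Other works use Bayesian user incentives \cite{GY22} or restrict the permitted collusions \cite{FGR24}. We keep the two conditions on the miner exact, and our condition on users holds profile by profile. It bounds what the literature on markets calls the incentive ratio \cite{CDZ11}.

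\subsubsection*{Lotteries and Shill Bids}
Logarithmic allocation rules are familiar from robust monopoly pricing \cite{BS08}. Setting a price so that total spending equals the value of the supply goes back to Kelly's proportional allocation \cite{Kel97}. Conitzer et al.\ \cite{CKP19} show that the related first-price pacing equilibrium is immune to shill bids. Optimizing over a fixed set of lotteries is the maximal-in-distributional-range method \cite{DD13}. Our censorship argument resembles the link between core constraints and robustness to shills in Day and Milgrom \cite{DM08}.

\subsubsection*{Welfare in Equilibrium}
Our equilibrium analysis uses the smoothness method \cite{ST13}. Pay-as-bid auctions guarantee $1-1/e$ of the optimal welfare \cite{ST13,KMST13}, and this is tight for correlated values \cite{Syr14}. We know of no earlier MMIC and OCA-proof mechanism with a better guarantee for correlated values.

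\section{Model and Preliminaries}\label{sec:model}

We use the model of \cite{GY24} with block size $k\ge1$. Each user has one transaction and a private value in $\mathbb R_+$ for its confirmation. All parties are risk neutral. The number of users is arbitrary. We write $\one_m$ for a vector of $m$ ones.

\subsection{Transaction Fee Mechanisms}

\begin{definition}[Mechanism]
For each finite bid vector $\bb$, a mechanism specifies the confirmation probability $a_i(\bb)\in[0,1]$, the expected payment $p_i(\bb)$ and the expected burn $\beta_i(\bb)$ of each bid. We require
\[
\sum_i a_i(\bb)\le k,\qquad 0\le\beta_i(\bb)\le p_i(\bb)\le b_i\,a_i(\bb).
\]
The mechanism is \emph{anonymous}: permuting the bids permutes the outcome. A bid of $0$ stands for an absent bid, so it receives nothing and affects nobody. The mechanism is \emph{deterministic} if $a_i(\bb)\in\{0,1\}$ always, and \emph{trivial} if $a_i(\bb)=0$ always.
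\end{definition}

\begin{remark}
Any such rule can be realized with at most $k$ confirmations. Lay intervals of lengths $a_i(\bb)$ end to end in $[0,k)$ and draw $U$ uniformly from $[0,1)$. Confirm the bids whose intervals contain one of $U,U+1,\dots,U+k-1$. A confirmed bid pays $p_i(\bb)/a_i(\bb)\le b_i$, and other bids pay nothing. The draw takes place after $\bb$ is fixed.
\end{remark}

\begin{definition}[Utilities]
Let $\vv\in\mathbb R_+^n$ be the true values, and let $\bb$ have at least $n$ entries. Entries after the $n$-th are the miner's fake bids. With $B(\bb)=\sum_i\beta_i(\bb)$, set
\begin{gather*}
u_i(\bb;v_i)=v_ia_i(\bb)-p_i(\bb),\\
u_{miner}(\bb;\vv)=\sum_{i\le n}p_i(\bb)-B(\bb),\qquad
u_{joint}(\bb;\vv)=\sum_{i\le n}v_ia_i(\bb)-B(\bb).
\end{gather*}
The honest revenue is $R(\vv)=u_{miner}(\vv;\vv)$, and the honest joint utility is $W(\vv)=u_{joint}(\vv;\vv)$. Let $\OPT(\vv)$ be the sum of the $k$ largest values. The \emph{efficiency} of the mechanism is $\inf_{\vv\ne0}W(\vv)/\OPT(\vv)$.
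\end{definition}

\subsection{The TFM Desiderata}

\begin{definition}[$(1-\eps)$-DSIC]
For $\eps\in[0,1)$, a mechanism is $(1-\eps)$-DSIC if, for all $i$, $v_i$, $b_i$ and $\bb_{-i}$,
\[
u_i\bigl((v_i,\bb_{-i});v_i\bigr)\ \ge\ (1-\eps)\,u_i\bigl((b_i,\bb_{-i});v_i\bigr).
\]
The case $\eps=0$ is DSIC.
\end{definition}

\begin{definition}[MMIC]
A mechanism is MMIC if $u_{miner}(\bb;\vv)\le R(\vv)$ whenever $b_i\in\{0,v_i\}$ for all $i\le n$.
\end{definition}

\subsubsection*{Collusion Notions}
We state OCA-proofness in the form given by \cite[Lemma 2.14]{GY24}. It is called global SCP in \cite{CRS24}.

\begin{definition}[OCA-proof]
A mechanism is OCA-proof if $u_{joint}(\bb;\vv)\le W(\vv)$ for all $\vv$ and $\bb$.
\end{definition}

\begin{definition}[$c$-SCP]
A mechanism is $c$-SCP if, for every set $C$ of at most $c$ users and every $\bb$ with $b_i\in\{0,v_i\}$ for the users outside $C$,
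\[
u_{miner}(\bb;\vv)+\sum_{i\in C}u_i(\bb;v_i)\ \le\ R(\vv)+\sum_{i\in C}u_i(\vv;v_i).
\]
\end{definition}

We call a mechanism \emph{$\eps$-good} if it is MMIC, OCA-proof and $(1-\eps)$-DSIC. We write $\eta(k,\eps)$ for the supremum of the efficiencies of $\eps$-good mechanisms with block size $k$.

\section{Understanding Near-Truthfulness}\label{sec:understand}

We use two classical facts.

\begin{fact}[Myerson's envelope formula \cite{Mye81}]\label{fact:env}
Let $J$ and $x$ be real functions on an interval, with $x$ bounded. If $J(t)\ge J(s)+(t-s)x(s)$ for all $s,t$, then $J(t)-J(s)=\int_s^t x$.
\end{fact}

\begin{fact}[Banach limits {\cite[Ch.~II, \S3]{Ban32}}]\label{fact:banach}
There is a linear functional $\Lim$ on the bounded functions $f:(0,\infty)\to\mathbb R$ with the following properties. It is nonnegative on nonnegative functions. It equals $\lim_{t\to\infty}f(t)$ when that limit exists. It satisfies $\Lim_t f(ct)=\Lim_t f(t)$ for all $c>0$.
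\end{fact}

The second fact is Banach's translation-invariant limit, applied to $s\mapsto f(e^s)$.

\subsection{Reduction to Scale-invariant Mechanisms}

\begin{lemma}\label{lem:limit}
For every $\eps$-good mechanism $A$, there is an $\eps$-good mechanism $\bar A$ with the same block size that burns nothing and satisfies
\[
\bar a(t\bb)=\bar a(\bb),\qquad \bar p(t\bb)=t\,\bar p(\bb)\quad(t>0),\qquad
\bar W(\vv)=\lim_{t\to\infty}\frac{W(t\vv)}t .
\]
Moreover, $\sup_\bb\sum_i\bar a_i(\bb)\le\sup_\bb\sum_ia_i(\bb)$.
\end{lemma}

\begin{proof}
By OCA-proofness, $W(t\vv)=\max_\bb u_{joint}(\bb;t\vv)$ is convex in $t$. It vanishes at $t=0$ and is at most $t\,\OPT(\vv)$. So $W(t\vv)/t$ is nondecreasing and converges. Users with values $2t\vv$ may agree to bid $t\vv$, which gives
\[
W(2t\vv)\ \ge\ 2t\sum_iv_ia_i(t\vv)-B(t\vv)\ =\ 2W(t\vv)+B(t\vv).
\]
Dividing by $t$ shows that $B(t\vv)/t\to0$.

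Define $\bar a_i(\bb)=\Lim_t a_i(t\bb)$, $\bar p_i(\bb)=\Lim_t p_i(t\bb)/t$ and $\bar\beta_i(\bb)=\Lim_t\beta_i(t\bb)/t=0$. All the functions involved are bounded in $t$. Each requirement on an $\eps$-good mechanism is a linear equality or inequality in finitely many values of $a$, $p$ and $\beta$. Write it with all values and bids multiplied by $t$, divide by $t$ if it involves money, and apply $\Lim$. The result is the same requirement for $\bar A$. The formula for $\bar W$ and the bound on total probability follow in the same way. The scaling identities follow from the invariance of $\Lim$.
\end{proof}

\subsection{Useful Preliminary Results}

Fix an $\eps$-good mechanism $A$ and its limit $\bar A$. For the rest of this section we drop the bars, so that $a$, $p$, $R$ and $W$ refer to $\bar A$. Define
\[
K=\sup_\bb\sum_ia_i(\bb)\le k,\qquad w_m=W(\one_m)\le K,\qquad w_0=0.
\]
A lone user with a positive bid $b$ wins with probability $w_1$ and pays $Pb$, for some constant $P\ge0$.

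\begin{claim}\label{clm:imitate}
In any profile of $A$ or of $\bar A$, any set of at most $m$ bids has total confirmation probability at most $w_m$. In particular, $w_m$ is nondecreasing and converges to $K$.
\end{claim}

\begin{proof}
Suppose that such a set has total probability $X$ in the profile $\bb$. Then $m$ users of value $t$ can submit those bids, while the miner fakes the rest of $\bb$ and omits any spare users. Their joint utility is $tX$ minus a burn that does not depend on $t$. Apply OCA-proofness, divide by $t$, and let $t\to\infty$.
\end{proof}

\begin{lemma}\label{lem:cap}
We have $P\le\eps w_1$, and $p_i(\bb)\le Pb_i$ for all $\bb$ and $i$.
\end{lemma}

\begin{proof}
A lone user of value $1$ may bid any $s>0$. Hence $w_1-P\ge(1-\eps)(w_1-sP)$, and letting $s\to0$ gives the first statement.

A miner facing the single bid $b_i$ may add the fake bids $\bb_{-i}$. Nothing is burned, so it then earns $p_i(\bb)$. By MMIC, this is at most its honest revenue $Pb_i$.
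\end{proof}

The next lemma shows that a large crowd of identical users keeps almost none of its value.

\begin{lemma}\label{lem:crowd}
For all $m\ge1$ and $s\in(0,1)$,
\begin{equation}\label{eq:crowd}
R(\one_m)\ \ge\ s\cdot\frac{w_m-sK}{1-s}.
\end{equation}
Consequently, $R(\one_m)\to K$ as $m\to\infty$.
\end{lemma}

\begin{proof}
In the profile $(\one_m,s\one_n)$, let $x_n$ and $\pi_n$ be the probability and the payment of each bid equal to $1$.

First consider the profile $(\one_{m-1},s\one_{n+1})$. By anonymity, a truthful user of value $s$ has utility at most $sk/(n+1)$ there. By bidding $1$ it would obtain $sx_n-\pi_n$. Therefore
\[
\pi_n\ \ge\ sx_n-\frac{sk}{(1-\eps)(n+1)} .
\]
Next, an agreement may omit the $n$ low bids, so OCA-proofness gives
\[
w_m\ \le\ W(\one_m,s\one_n)\ \le\ mx_n+s(K-mx_n).
\]
That is, $mx_n\ge(w_m-sK)/(1-s)$.

Finally, a miner facing $\one_m$ may fake the $n$ low bids, so $R(\one_m)\ge m\pi_n$. Combining the three inequalities and letting $n\to\infty$ proves \eqref{eq:crowd}.

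Since $w_m\to K$, we get $\liminf_mR(\one_m)\ge sK$ for every $s<1$. Also $R(\one_m)\le w_m\le K$.
\end{proof}

\begin{lemma}\label{lem:ramp}
For all $m\ge1$ and $z\ge1$, we have $w_m\le K/z+mP\ln z$.
\end{lemma}

\begin{proof}
Fix $n$. In the profile $(s\one_m,\one_n)$, let $X(s)$ be the total probability of the first $m$ bids, and let $Y(s)$ be that of the last $n$. Put
\[
f(s)=W(s\one_m,\one_n)=sX(s)+Y(s).
\]
OCA-proofness gives $f(t)\ge tX(s)+Y(s)=f(s)+(t-s)X(s)$. By Fact~\ref{fact:env}, $f$ is Lipschitz and $f'=X$ almost everywhere.

The miner may omit the first $m$ bids. By Lemma~\ref{lem:cap} these bids pay at most $mPs$ in total, and the others pay at most $Y(s)$. So, for almost every $s$,
\[
R(\one_n)\ \le\ R(s\one_m,\one_n)\ \le\ mPs+Y(s)\ =\ mPs+f(s)-sf'(s).
\]
Equivalently,
\[
\Bigl(\frac{f(s)}s\Bigr)'\ \le\ \frac{mP}s-\frac{R(\one_n)}{s^2}.
\]
We integrate from $1$ to $z$. We have $f(1)\le K$, and $f(z)\ge zw_m$ because an agreement may omit the last $n$ bids. Hence
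\[
w_m\ \le\ K+mP\ln z-R(\one_n)\Bigl(1-\frac1z\Bigr).
\]
Now let $n\to\infty$ and apply Lemma~\ref{lem:crowd}.
\end{proof}

\section{Barriers to Near-truthful Mechanisms}

We keep the notation $K$, $w_m$ and $P$ for the limit of the mechanism under discussion.

\subsection{The Efficiency Bound}

\begin{theorem}\label{thm:upper}
For all $k\ge1$ and $\eps\in(0,1)$, every $\eps$-good mechanism satisfies
\[
\lim_{t\to\infty}\frac{W(t\one_k)}{\OPT(t\one_k)}\ \le\ F(k,\eps).
\]
In particular, $\eta(k,\eps)\le F(k,\eps)$.
\end{theorem}

\begin{proof}
The limit equals $w_k/k$. If $P=0$, then letting $z\to\infty$ in Lemma~\ref{lem:ramp} gives $w_k=0$. Assume that $P>0$.

Lemma~\ref{lem:cap} gives $P\le\eps w_1\le\eps$. Together with Lemma~\ref{lem:ramp} for $m=1$ and $z=k/P$, it also gives
\[
\frac P\eps\ \le\ w_1\ \le\ P+P\ln\frac kP .
\]
So $P\le ke^{1-1/\eps}$, and therefore $P\le Q$.

Lemma~\ref{lem:ramp} for $m=k$ and $z=1/P$ gives $w_k/k\le P\ln(e/P)$. This expression is increasing in $P$ on $(0,1]$, so it is at most $Q\ln(e/Q)$.
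\end{proof}

\begin{corollary}\label{cor:zero}
For every finite block size, every DSIC, MMIC and OCA-proof mechanism, randomized or not, is trivial.
\end{corollary}

\begin{proof}
For $\eps=0$, Lemma~\ref{lem:cap} gives $P=0$. Then Lemma~\ref{lem:ramp} gives $w_1=0$. By Claim~\ref{clm:imitate}, no bid is ever confirmed with positive probability.
\end{proof}

\subsection{Deterministic and SCP Mechanisms}

We next show that a non-trivial $\eps$-good mechanism must spread its lottery over arbitrarily many bids.

\begin{theorem}\label{thm:support}
Let a mechanism be $\eps$-good for some $\eps<1$. Suppose there is an $N$ such that, in every profile, at most $N$ bids have positive confirmation probability. Then the mechanism is trivial. In particular, every deterministic $\eps$-good mechanism is trivial.
\end{theorem}

\begin{proof}
Suppose that the mechanism is non-trivial, and let $K_0>0$ be the supremum of its total confirmation probability. Claim~\ref{clm:imitate} and Lemma~\ref{lem:limit} give $K_0\le w_N\le K\le K_0$. Let $m\ge1$ be the least integer with $w_m=K$. From here on we work in the limit mechanism.

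By \eqref{eq:crowd}, $R(\one_m)\ge sK$ for all $s<1$. Hence $R(\one_m)=W(\one_m)$, and every truthful user in $\one_m$ has utility $0$. Since $\eps<1$, no deviation gives such a user positive utility.

A bid $s<1$ that won with positive probability would give a user of value $1$ positive utility. So in the profile $(\one_{m-1},s)$, the last bid has probability $0$. By Claim~\ref{clm:imitate}, $W(\one_{m-1},s)\le w_{m-1}$. On the other hand, all $m$ users could agree to bid $1$, so $W(\one_{m-1},s)\ge sK$. Letting $s\to1$ gives $w_{m-1}=K$, which contradicts the choice of $m$.
\end{proof}

The stronger collusion notion rules out near-truthfulness even with randomization. The argument is close to those for exact DSIC in \cite{CS23,SCW23}.

\begin{theorem}\label{thm:scp}
For every finite block size and every $\eps<1$, every $2$-SCP and $(1-\eps)$-DSIC mechanism is trivial.
\end{theorem}

\begin{proof}
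Fix users $i\ne j$ and all values except $v_i=t$. Let $J_1(t)$ be the honest utility of the coalition of the miner and $i$. Let $J_2(t)$ be that of the coalition of the miner, $i$ and $j$. Either coalition can have $i$ bid $s$ in place of $t$, so
\[
J_\ell(t)\ \ge\ J_\ell(s)+(t-s)\,a_i(s,\vv_{-i})\qquad(\ell=1,2).
\]
By Fact~\ref{fact:env}, $J_2-J_1$ is constant. That is, the truthful utility of $j$ does not depend on $v_i$.

Setting the other values to $0$ one at a time, we see that a truthful user of value $v$ has the same utility $U(v)$ in every profile. The profile $v\one_n$ gives $nU(v)\le kv$ for all $n$, so $U(v)=0$. Since $\eps<1$, it follows that $va_j(\bb)-p_j(\bb)\le0$ for all $v$ and $\bb$. Letting $v\to\infty$ gives $a_j(\bb)=0$.
\end{proof}

\section{Randomized Near-truthful Mechanisms}

\subsection{The Logarithmic Lottery}

Fix $k\ge1$ and $\eps\in(0,1)$. The mechanism has two further parameters. The parameter $\delta\in(0,1-\eps]$ sets the width of the initial ramp, and $\gamma\in(0,1)$ sets the elasticity of the tail. Let
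\[
z_1=\frac1{1-\delta},\qquad h=\frac{1-\delta}\delta\ln z_1,\qquad Z=e^{1/\eps-h}.
\]
From $\delta\le\ln z_1\le\delta/(1-\delta)$ we get $1-\delta\le h\le1$. Hence $z_1\le1/\eps\le e^{1/\eps-1}\le Z$.

We define three continuous functions of the ratio $z$ between a bid and the clearing price. They describe the bid's demand $g$, its payment $q$ and its confirmation probability $x$.
\begin{center}
\begin{tabular}{lccc}
\toprule
range of $z$ & $g(z)$ & $q(z)$ & $x(z)$\\
\midrule
$[0,1]$ & $0$ & $0$ & $0$\\[2pt]
$[1,z_1]$ & $(z-1)/\delta$ & $(z-1)/\delta$ & $(\ln z)/\delta$\\[2pt]
$[z_1,Z]$ & $z$ & $z$ & $h+\ln z$\\[2pt]
$[Z,\infty)$ & $Z^{1-\gamma}z^\gamma$ & $z$ & $\dfrac1\eps+\dfrac\gamma{1-\gamma}\bigl(1-(Z/z)^{1-\gamma}\bigr)$\\
\bottomrule
\end{tabular}
\end{center}
Note that $x(Z)=1/\eps$, and that $x'(z)=g'(z)/z$ on every piece. In this section $P$ denotes the constant
\begin{equation}\label{eq:P}
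P=\min\Bigl\{\frac{\eps(1-\gamma)}{1-\gamma+\eps\gamma},\ \ \frac{\gamma k}Z,\ \ \frac{\gamma k\,\eps\,\delta(1-\delta)}{2(1-\eps)}\Bigr\}.
\end{equation}
The first term gives $P\le\eps$.

\begin{definition}[Logarithmic lottery]
Given $\bb\ne0$, let $D_\bb(t)=P\sum_ig(b_i/t)$. The \emph{clearing price} $\tau=\tau(\bb)$ is the solution of $D_\bb(\tau)=k$. Set
\[
a_i(\bb)=P\,x(b_i/\tau),\qquad
p_i(\bb)=P\tau\,q(b_i/\tau)=P\min\Bigl\{b_i,\frac{(b_i-\tau)^+}\delta\Bigr\},\qquad
\beta_i(\bb)=0 .
\]
If $\bb=0$, then nothing is allocated and $\tau(\bb)=0$.
\end{definition}

The function $D_\bb$ is continuous and strictly decreasing wherever it is positive. It tends to $\infty$ as $t\to0$ and vanishes for $t\ge\max\bb$. So $\tau$ is well defined, and adding bids cannot lower it.

\begin{claim}\label{clm:shape}
Let $V(z)=zx(z)-g(z)$. For all $y,z\ge0$:
\begin{enumerate}
\item[(i)] $x(z)\le g(z)\le q(z)\le z\min\{1,x(z)\}$, and $Px(z)\le1$.
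\item[(ii)] $zx(y)-g(y)\le V(z)$.
\item[(iii)] $g(\lambda z)\ge\lambda^\gamma g(z)$ for every $\lambda\ge1$.
\item[(iv)] If $z\le Z$, then $\dfrac{P\,g(z)^2}{\gamma k}\le\dfrac\eps{1-\eps}\,V(z)$.
\end{enumerate}
\end{claim}

The proof is elementary and appears in Appendix~\ref{app:missing}. By part (i), the lottery is a mechanism in the sense of Section~\ref{sec:model}: we have $a_i\le1$, $\sum_ia_i\le D_\bb(\tau)=k$ and $p_i\le b_ia_i$.

\subsection{Incentives}

\begin{lemma}\label{lem:oca}
For all $\vv$, and all $y_1,\dots,y_n\ge0$ with $P\sum_ig(y_i)\le k$, we have $\sum_iv_i\,Px(y_i)\le W(\vv)$. Consequently, the lottery is OCA-proof.
\end{lemma}

\begin{proof}
We may assume $\vv\ne0$. Let $\tau=\tau(\vv)$ and $z_i=v_i/\tau$. By Claim~\ref{clm:shape}(ii),
\[
\sum_iv_iPx(y_i)\ \le\ \tau P\sum_i\bigl(V(z_i)+g(y_i)\bigr)\ \le\ \tau P\sum_iV(z_i)+\tau k\ =\ \sum_iv_iPx(z_i)\ =\ W(\vv).
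\]
The first equality uses $P\sum_ig(z_i)=k$. For an agreement $\bb\ne0$, take $y_i=b_i/\tau(\bb)$.
\end{proof}

\begin{lemma}\label{lem:mmic}
The lottery is MMIC, and $R(\bb)\ge k\tau(\bb)$ for all $\bb$.
\end{lemma}

\begin{proof}
Since $q\ge g$, we have $R(\bb)\ge\tau D_\bb(\tau)=k\tau$.

Suppose that the miner keeps a set $S$ of the real bids $\vv$ and adds fake bids. The fake bids can only raise the price, and each payment is nonincreasing in the price. So the miner earns at most $R(\vv_S)$. It remains to show that $R(\vv_S)\le R(\vv)$, and we may assume $\vv_S\ne0$. Define
\[
H_S(t)=kt+P\sum_{i\in S}t\,\bigl(q(v_i/t)-g(v_i/t)\bigr).
\]
The summands are nonnegative, and $H_S(\tau(\vv_S))=R(\vv_S)$.

The $i$-th summand is $0$ when $v_i/t\le Z$. Otherwise it equals $v_i-Z^{1-\gamma}v_i^\gamma t^{1-\gamma}$, whose derivative is $-(1-\gamma)g(v_i/t)$. Thus $H_S$ is continuous and piecewise smooth, and for $t\ge\tau(\vv_S)$,
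\[
H_S'(t)\ \ge\ k-(1-\gamma)D_{\vv_S}(t)\ \ge\ \gamma k\ >\ 0 .
\]
As $\tau(\vv_S)\le\tau(\vv)$, we conclude that
\[
R(\vv_S)\ \le\ H_S(\tau(\vv))\ \le\ H_{\{1,\dots,n\}}(\tau(\vv))\ =\ R(\vv).\qedhere
\]
\end{proof}

The next lemma says that a user with small demand has little influence on the price.

\begin{lemma}\label{lem:impact}
Let $b_i>0$, $\tau=\tau(\bb)$ and $z=b_i/\tau$, and suppose that $z\le Z$. Let $\tau'$ be the clearing price of any profile that contains the bids $\bb_{-i}$. Then
\[
\tau'\ \ge\ \Bigl(1-\frac{Pg(z)}{\gamma k}\Bigr)\tau .
\]
\end{lemma}

\begin{proof}
Write $D=D_{\bb_{-i}}$. By \eqref{eq:P}, $Pg(z)\le PZ\le\gamma k$. So $D(\tau)=k-Pg(z)>0$, which shows that $\bb_{-i}\ne0$ and $\tau'>0$.

We may assume $\tau'<\tau$. Claim~\ref{clm:shape}(iii) then gives $k\ge D(\tau')\ge(\tau/\tau')^\gamma D(\tau)$. By Bernoulli's inequality,
\[
\frac{\tau'}\tau\ \ge\ \Bigl(1-\frac{Pg(z)}k\Bigr)^{1/\gamma}\ \ge\ 1-\frac{Pg(z)}{\gamma k}.\qedhere
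\]
\end{proof}

\begin{lemma}\label{lem:dsic}
The lottery is $(1-\eps)$-DSIC. This remains true if the deviating user may also submit fake bids of no value to it.
\end{lemma}

\begin{proof}
Fix the other bids $\bb_{-i}$, and write $D=D_{\bb_{-i}}$. Let the user have value $v>0$ and deviate to a bid $b>0$. In all other cases the deviation yields utility at most $0$.

Let $\tau$ be the price under truthful bidding, and let $z=v/\tau$. Let $\tau'$ be the price after the deviation, and let $y=b/\tau'$. Then
\begin{equation}\label{eq:clear}
D(\tau)=k-Pg(z),\qquad D(\tau')\le k-Pg(y),
\end{equation}
where the inequality allows for fake bids. The deviation yields utility at most
\[
u'=P\bigl(vx(y)-\tau'q(y)\bigr).
\]

\emph{Case 1: $z\le Z$.} Here $q(z)=g(z)$, so the truthful utility is $u=P\tau V(z)$. By Claim~\ref{clm:shape}(i) and (ii),
\[
u'\ \le\ P\tau\bigl(zx(y)-g(y)\bigr)+P(\tau-\tau')g(y)\ \le\ u+P(\tau-\tau')g(y).
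\]
If $\tau'\ge\tau$, then $u'\le u$. If $\tau'<\tau$, then $D(\tau')\ge D(\tau)$, so \eqref{eq:clear} gives $g(y)\le g(z)$. By Lemma~\ref{lem:impact} and Claim~\ref{clm:shape}(iv),
\[
u'\ \le\ u+P\tau\cdot\frac{Pg(z)^2}{\gamma k}\ \le\ u+\frac\eps{1-\eps}\,u\ =\ \frac u{1-\eps}.
\]

\emph{Case 2: $z>Z$.} Here $x(z)\ge1/\eps$, so the truthful utility is
\[
u=Pv\bigl(x(z)-1\bigr)\ \ge\ (1-\eps)Pv\,x(z).
\]
If $y\le z$, then $u'\le Pvx(z)\le u/(1-\eps)$.

If $y>z$, then \eqref{eq:clear} gives $D(\tau')<D(\tau)$, and so $\tau'>\tau$. Thus $u'\le P\tau(zx(y)-y)$. On $(z,\infty)$, the function $s\mapsto zx(s)-s$ has derivative $zg'(s)/s-1\le\gamma-1<0$. Hence $u'\le P\tau(zx(z)-z)=u$.
\end{proof}

\begin{theorem}\label{thm:good}
For all $k\ge1$, $\eps\in(0,1)$, $\gamma\in(0,1)$ and $\delta\in(0,1-\eps]$, the logarithmic lottery is MMIC, OCA-proof and $(1-\eps)$-DSIC. Its efficiency is at least
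\[
P\min\Bigl\{h+\ln\frac1P,\ \frac1\eps\Bigr\}\ >\ 0.
\]
\end{theorem}

\begin{proof}
The incentive properties are Lemmas~\ref{lem:oca}, \ref{lem:mmic} and \ref{lem:dsic}.

Let $y=\min\{1/P,Z\}$. Since $1/P\ge1/\eps\ge z_1$, we have $y\in[z_1,Z]$, and so $Pg(y)=Py\le1$. Apply Lemma~\ref{lem:oca} with $y_i=y$ for the $k$ highest users and $y_i=0$ for the rest. This gives $W(\vv)\ge P(h+\ln y)\OPT(\vv)$.
\end{proof}

\subsection{Matching the Efficiency Bound}

Let $\kappa=\eps e^{1/\eps-1}\ge1$, so that $Q=\eps\min\{1,k/\kappa\}$. Thus $\kappa$ is the block size from which $F(k,\eps)$ equals $\eps\ln(e/\eps)$.

\begin{theorem}\label{thm:lower}
For all $k\ge1$ and $\eps\in(0,1)$, a suitable choice of $\gamma$ and $\delta$ gives the lottery efficiency at least $c\cdot F(k,\eps)$, where one may take
\begin{enumerate}
\item[(a)] $c=1/15$ in all cases;
\item[(b)] $c=\bigl(1-2\sqrt{\kappa/k}\bigr)^2$ if $k\ge16\kappa$;
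\item[(c)] $c=(1-\sqrt\eps)^3$ if $\eps\le1/4$.
\end{enumerate}
\end{theorem}

\begin{proof}
Write $\delta=(1-\eps)\sigma$ with $\sigma\in(0,1)$, so that $\delta\le\sigma$.

The first two terms of \eqref{eq:P} show that $P\le Q$. Also $Q\ge e^{1-1/\eps}$, so $1\le\ln(e/Q)\le1/\eps$. By Theorem~\ref{thm:good} and $h\ge1-\sigma$, the efficiency is at least
\begin{equation}\label{eq:eff}
P\Bigl(\ln\frac eQ-\sigma\Bigr)\ \ge\ (1-\sigma)\,\frac PQ\,F(k,\eps).
\end{equation}
We now divide the three terms of \eqref{eq:P} by $Q$. For the second term, we use $1/Z=e^{h-1}\eps/\kappa$ and $e^{h-1}\ge h\ge1-\sigma$. This gives
\begin{equation}\label{eq:three}
\frac PQ\ \ge\ \min\Bigl\{\frac{1-\gamma}{1-\gamma+\eps\gamma},\ \ \gamma(1-\sigma)\max\Bigl\{1,\frac k\kappa\Bigr\},\ \ \frac{\gamma\sigma(1-\sigma)}2\max\{k,\kappa\}\Bigr\}.
\end{equation}

(a) Take $\gamma=9/10$ and $\sigma=1/3$. Each term of \eqref{eq:three} is at least $1/10$.

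(b) Take $\gamma=\sigma=2\sqrt{\kappa/k}\le1/2$. The first term is at least $1-\gamma$. The second is at least $\sqrt{k/\kappa}\ge1$, and the third is at least $\kappa\ge1$.

(c) Take $\gamma=1-\sqrt\eps$ and $\sigma=\sqrt\eps$. The first term is at least $1/(1+\sqrt\eps)\ge1-\sqrt\eps$, and the second is at least $(1-\sqrt\eps)^2$. The function $\sqrt\eps\,\kappa=\eps^{3/2}e^{1/\eps-1}$ is decreasing on $(0,1/4]$, so it is at least $e^3/8>2$ there. Hence the third term is also at least $(1-\sqrt\eps)^2$.

In each case, \eqref{eq:eff} gives the stated constant.
\end{proof}

\begin{corollary}\label{cor:frontier}
The ratio $\eta(k,\eps)/F(k,\eps)$ tends to $1$ as $k/\eps\to\infty$. In particular,
\[
\lim_{k\to\infty}\eta(k,\eps)=\eps\ln\frac e\eps\quad\text{for every }\eps\in(0,1),
\qquad\text{and}\qquad
\eta(1,\eps)\sim\frac{e^{1-1/\eps}}\eps\quad\text{as }\eps\to0 .
\]
\end{corollary}

\begin{proof}
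The ratio is at most $1$ by Theorem~\ref{thm:upper}. Fix $\eps_0\le1/4$. For $\eps\le\eps_0$, the ratio is at least $(1-\sqrt{\eps_0})^3$ by Theorem~\ref{thm:lower}(c). For $\eps>\eps_0$, the quantity $\kappa$ is bounded and $k/\eps\to\infty$ forces $k\to\infty$, so the ratio tends to $1$ by Theorem~\ref{thm:lower}(b). Now let $\eps_0\to0$.
\end{proof}

\subsection{Welfare in Equilibrium}

Users of a $(1-\eps)$-DSIC mechanism may still misreport. We now bound the welfare of the lottery without assuming that they are truthful.

\begin{theorem}\label{thm:smooth}
Suppose that $\mu=PZ/(\gamma k)<1$. For $\theta\in(0,1]$, let
\[
\lambda=\min\Bigl\{P\Bigl(\frac1\eps-\theta\Bigr),\ \ (1-\mu)(1-\delta)\theta,\ \ P\Bigl(1+h-\theta+\ln\frac{(1-\mu)\theta}P\Bigr)\Bigr\}.
\]
Then, for all $\vv,\bb\in\mathbb R_+^n$, the lottery satisfies
\begin{equation}\label{eq:smooth}
\sum_iu_i\bigl((\theta v_i,\bb_{-i});v_i\bigr)+R(\bb)\ \ge\ \lambda\,\OPT(\vv).
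\end{equation}
\end{theorem}

\begin{proof}
Fix a user with $v_i>0$. Let $\tau^*=\tau(\theta v_i,\bb_{-i})$ and $z=\theta v_i/\tau^*$. The utility of bidding $\theta v_i$ is
\[
u^*=Pv_i\bigl(x(z)-\theta q(z)/z\bigr).
\]
By Claim~\ref{clm:shape}(i), $u^*\ge0$ and $u^*\ge Pv_i(x(z)-\theta)$. We claim that $u^*+\tau(\bb)\ge\lambda v_i$.

If $z>Z$, then $u^*\ge P(1/\eps-\theta)v_i$. Otherwise, Lemma~\ref{lem:impact} gives
\[
\tau(\bb)\ \ge\ (1-\mu)\tau^*\ =\ (1-\mu)\theta v_i/z .
\]
For $z\le z_1$, this is at least $(1-\mu)(1-\delta)\theta v_i$. For $z\in[z_1,Z]$, we have
\[
\frac{u^*+\tau(\bb)}{v_i}\ \ge\ P(h+\ln z-\theta)+\frac{(1-\mu)\theta}z .
\]
The right side is minimized over $z>0$ at $z=(1-\mu)\theta/P$, where it equals the third term of $\lambda$. This proves the claim.

Sum the claim over the $k$ highest users. Then use $u^*\ge0$ for the remaining users, and $R(\bb)\ge k\tau(\bb)$ from Lemma~\ref{lem:mmic}.
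\end{proof}

Let $(\vv,\bb)$ be any joint distribution of values and bids with finite expectations. Let $r_i$ be user $i$'s expected gain from switching to the strategy of bidding $\theta v_i$. Since $u_{joint}(\bb;\vv)=\sum_iu_i(\bb;v_i)+R(\bb)$, inequality \eqref{eq:smooth} yields
\begin{equation}\label{eq:poa}
\E\,u_{joint}(\bb;\vv)\ \ge\ \lambda\,\E\,\OPT(\vv)-\sum_ir_i .
\end{equation}
When \eqref{eq:poa} holds for all such distributions, we say that the lottery has \emph{robust guarantee} $\lambda$. In a Bayes--Nash equilibrium we have $r_i\le0$, whatever the correlation between values and whatever users know about one another. Inequality \eqref{eq:poa} also covers approximate equilibria and no-regret learning, so it does not depend on the existence of an exact equilibrium.

\begin{corollary}\label{cor:poa}
For suitable $\gamma$ and $\delta$, the lottery has robust guarantee
\begin{enumerate}
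\item[(a)] $\eps\ln(e/\eps)-o(1)$ as $k\to\infty$, for every fixed $\eps\le0.3$;
\item[(b)] greater than $0.725$, for $\eps=3/8$ and all sufficiently large $k$;
\item[(c)] at least $0.65$, for $\eps=3/8$ and all $k\ge100$.
\end{enumerate}
\end{corollary}

The proof substitutes parameters into Theorem~\ref{thm:smooth} and is given in Appendix~\ref{app:missing}. Part (a) says that, for $\eps\le0.3$ and large blocks, the best efficiency attainable with truthful users is also attained with strategic ones. For comparison with parts (b) and (c), we adapt the single-item example of \cite{Syr14} to $k$ slots.

\begin{example}[The first-price auction]
Consider the first-price auction in its usual form, which accepts a zero bid when there is room. Let $k$ users have value $1$. Draw $t\in[0,1-1/e]$ with $\Pr[t\le s]=1/(e(1-s))$. If $t>0$, then $k+1$ further users arrive, all with value $t$. The high users do not observe $t$.

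It is an equilibrium for the high users to bid $0$ and the others to bid $t$. A high user earns $1/e$, and a bid $s$ would earn at most $(1-s)\Pr[t\le s]\le1/e$. A low user cannot win with a bid below $t$. Since $\E\,t=1-2/e$, the expected welfare is $k(1/e+\E\,t)=(1-1/e)k$, while $\OPT=k$.
\end{example}

\section{Discussion}

With randomization, MMIC and OCA-proofness are compatible with any degree of truthfulness short of exact DSIC, and Corollary~\ref{cor:frontier} gives the cost. Block size matters up to about $\kappa=\eps e^{1/\eps-1}$ slots. Well below that size, the optimal efficiency is roughly proportional to $k$. Well above it, the optimal efficiency levels off at $\eps\ln(e/\eps)$. For moderate $\eps$ and large blocks, the lottery improves on the first-price auction both in truthfulness and in worst-case equilibrium welfare.

The lottery can be combined with a burned base fee $r$, as in EIP-1559. Run it on the tips $(b_i-r)^+$, and charge and burn an additional $r$ for each confirmed transaction. A user of value $v>r$ then acts as a user of value $v-r$, and a user of lower value cannot obtain positive utility. Fake bids only become more expensive. All three incentive properties therefore carry over.

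Our positive results depend on the model. The coins must be unpredictable and beyond the miner's control. Users must be risk neutral and must not be able to enter one transaction several times. The mechanism must read more bids than it confirms, and Theorem~\ref{thm:support} shows that no fixed number suffices. The lottery may also leave slots empty, which is part of the loss measured by $F$.

Two questions remain open. For fixed $k$ and $\eps$, we determine $\eta(k,\eps)$ only up to the factors of Theorem~\ref{thm:lower}, and we do not know whether it equals $F(k,\eps)$. We also do not know the best robust guarantee among all MMIC and OCA-proof mechanisms. Corollary~\ref{cor:poa} shows that it exceeds that of the first-price auction for every $k\ge100$.

\appendix

\section{Missing Proofs}\label{app:missing}

\begin{proof}[Proof of Claim~\ref{clm:shape}]
Since $x'=g'/z$, we have $V'=x$. So $V(z)=\int_0^zx\ge0$.

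(i) Both $x$ and $g$ vanish on $[0,1]$, and $x'\le g'$ afterwards, so $x\le g$. The inequalities $g\le q\le z$ can be read off the table. For $z\le Z$, we have $q=g\le zx$ because $V\ge0$. For $z>Z$, we have $q=z\le zx$ because $x\ge1/\eps>1$. Finally,
\[
x(z)\ \le\ \frac1\eps+\frac\gamma{1-\gamma}\ =\ \frac{1-\gamma+\eps\gamma}{\eps(1-\gamma)}\ \le\ \frac1P .
\]

(ii) The derivative of $y\mapsto zx(y)-g(y)$ is $(z/y-1)g'(y)$. It is nonnegative for $y<z$ and nonpositive for $y>z$.

(iii) The function $g(z)/z^\gamma$ is continuous on $(0,\infty)$ and nondecreasing on each of the four pieces.

(iv) Let $\rho=(1-\eps)P/(\eps\gamma k)$. We must show that $V\ge\rho g^2$ on $[0,Z]$. The last two terms of \eqref{eq:P} give
\[
\rho Z\le\frac1\eps-1,\qquad\rho\le\frac{\delta(1-\delta)}2 .
\]
On $[0,1]$, both $V$ and $g$ vanish. On $[1,z_1]$, we use $\ln s\ge(s-1)/s\ge(1-\delta)(s-1)$ to obtain
\[
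V(z)=\int_1^z\frac{\ln s}\delta\,ds\ \ge\ \frac{(1-\delta)(z-1)^2}{2\delta}\ =\ \frac{\delta(1-\delta)}2\,g(z)^2\ \ge\ \rho\,g(z)^2 .
\]
On $[z_1,Z]$, we have $V(z)-\rho g(z)^2=z\,(h+\ln z-1-\rho z)$. The expression in parentheses is concave in $z$. It is nonnegative at $z_1$ by the previous display. At $Z$, it equals $1/\eps-1-\rho Z\ge0$. So it is nonnegative on the whole interval.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:poa}]
For parts (a) and (b), use the parameters of Theorem~\ref{thm:lower}(b) and let $k\to\infty$ with $\eps$ fixed. Then $\delta\to0$, $h\to1$ and $P\to\eps$. Also $\mu\to0$, because $Z\le e^{1/\eps}$ and $\gamma k\to\infty$. Hence
\[
\lambda\ \to\ \min\bigl\{1-\eps\theta,\ \ \theta,\ \ \eps\bigl(2-\theta+\ln(\theta/\eps)\bigr)\bigr\}.
\]

(a) Take $\theta=1$. For $\eps\le0.3$, we have $\eps\ln(e/\eps)<0.67<1-\eps$.

(b) Take $\eps=3/8$ and $\theta=8/11$. The first two terms equal $8/11>0.727$. The third is $\frac38\bigl(\frac{14}{11}+\ln\frac{64}{33}\bigr)>0.7256$.

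(c) Take $\eps=3/8$, $\gamma=1/5$, $\delta=1/16$ and $\theta=0.77$. Then $h=15\ln(16/15)>0.968$ and $Z<5.47$. For $k\ge100$, the second and third terms of \eqref{eq:P} exceed $3$ and $0.35$ respectively. So $P$ equals the first term, which is $12/35$, and $\mu<0.094$. The three terms of $\lambda$ then exceed $0.650$, $0.654$ and $0.654$ respectively.
\end{proof}

\section{Non-anonymous Mechanisms}

Names do not improve worst-case efficiency if there is an unlimited supply of them. Let users have identities in $\mathbb N$, so that a profile is a finitely supported vector. The rules may depend on identities, and the miner may bid under any unused identity. Efficiency is the worst case over all profiles.

\begin{theorem}
In this model, every $\eps$-good mechanism has efficiency at most $F(k,\eps)$ for $\eps\in(0,1)$, and efficiency $0$ for $\eps=0$.
\end{theorem}

\begin{proof}
Let $A$ be $\eps$-good with efficiency $\eta$. Relabeling the identities preserves both properties. Averaging mechanisms also preserves $\eps$-goodness and efficiency at least $\eta$, because both are defined by linear inequalities.

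Let $A_N$ be the average of the $N!$ relabelings of $A$ by permutations of $\{1,\dots,N\}$. Apply $\Lim_t$ from Fact~\ref{fact:banach} to the rules of $A_{\lceil t\rceil}$. The result is $\eps$-good and has efficiency at least $\eta$.

Any permutation that moves finitely many identities leaves $A_N$ unchanged for all large $N$. So the resulting mechanism is anonymous, and Theorem~\ref{thm:upper} or Corollary~\ref{cor:zero} applies to it.
\end{proof}

\end{document}
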